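\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\def\prox{\operatorname{prox}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}

\title{Optimal rates of predetermined step-sizes for asynchronous coordinate descent on $n$ processors under the proximal PL condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known optimality proof for asynchronous optimization under polynomially growing delays uses a delay sequence that asynchronous block-coordinate descent (Async-BCD) cannot produce on a fixed number $n$ of processors. We determine how much faster the method can then converge. We consider composite problems with the proximal PL property, step-sizes that are fixed in advance, and delays that do not depend on the sampled blocks. If $n\ge2$ and the delay at iteration $k$ is at most $ak^b+c$ with $a,b\in(0,1)$, then the optimal worst-case expected error of the last iterate is $\exp(-\Theta(k^{1-b}\ln k))$, and we find the first two terms of the exponent exactly. For the best iterate, the optimal exponent is of order $k^{1-b}\ln k+k^{1/n}$. Without any delay bound, $\Theta(\ln^n(1/\varepsilon))$ iterations are necessary and sufficient for some iterate to reach relative accuracy $\varepsilon$, so each additional processor costs one logarithmic factor. The lower bounds hold on quadratics and for every predetermined sequence of nonnegative step-sizes.
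\end{abstract}

\section{Introduction}

In an asynchronous optimization algorithm, each processor reads the decision vector, computes an update, and applies it without waiting for the others. No time is lost at synchronization barriers, but an update may rest on information that is long out of date. The step-sizes must compensate for this, and in the simplest implementations they are chosen before any delay has been observed. It is therefore important to know what the best such choice can achieve.

Bertsekas and Tsitsiklis \cite{BT} introduced the distinction between partial asynchrony, where delays are bounded, and total asynchrony, where they need not be. Async-BCD \cite{Liu} and related methods have been analyzed with unbounded delays in \cite{HY,Sun,DEGAS}. Wu, Magn\'usson, Feyzmahdavian, and Johansson \cite{Wu} considered delays of at most $ak^b+c$ at iteration $k$. With $\phi(k)=k^{1-b}$ for $b<1$ and $\phi(k)=\ln k$ for $b=1$, they proved $O(1/\phi(k))$ rates for Async-BCD and for the proximal incremental aggregated gradient (PIAG) method, and an $O(\lambda^{\phi(k)})$ rate, $\lambda<1$, for PIAG under the proximal PL condition. Their optimality argument treats both methods as delayed gradient descent and lets all iterations of a long epoch use the same iterate. On PL problems, this gives the barrier $\exp(-O(\phi(k)))$. PIAG does reuse stored gradients. In Async-BCD, however, each of these iterations needs its own processor, and for $b>0$ the epochs grow without bound.

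Recent work on asynchronous SGD shows that a finite number of processors is a real restriction. With step-sizes that adapt to the observed delays, the maximal delay can be replaced by the number of processors or the average delay \cite{Mish,Kol,FJ}, and convergence is linear on noiseless strongly convex problems \cite{Mish,FJ}. Zhu and Wu \cite{Zhu} show that on smooth non-convex problems, a delay-independent constant step-size matches the guarantees of the adaptive rules. On the negative side, \cite{Alistarh} and \cite{Attia} show that a large maximal delay can slow down a fixed step-size. To our knowledge, the optimal rate over all predetermined step-sizes on $n$ processors has not been determined for PL or strongly convex problems.

This paper finds that rate for Async-BCD under the proximal PL condition, with delays that do not depend on the sampled blocks. Our contributions are as follows.
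\begin{itemize}
\item For $n\ge2$ and $b>0$, the exponent $\phi(k)$ of the last iterate can be improved by a factor of order $\ln k$ and no more. We give the two leading terms of the optimal exponent, which depend only on $a$ and $b$.
\item For $n\ge 2$ and $b>0$, the optimal exponent of the best iterate is of order $\phi(k)\ln k+k^{1/n}$. The delay bound stops affecting this order once $b>1-1/n$.
\item Under arbitrary delays, a constant step-size brings some iterate to relative accuracy $\varepsilon$ within $O(\ln^n(1/\varepsilon))$ iterations, and no predetermined step-sizes achieve a better order. In contrast to the non-convex setting of \cite{Zhu}, ignoring the delays has a price.
\end{itemize}

\subsection*{Notation and Preliminaries}
We write $\N_0=\{0,1,\ldots\}$, $[m]=\{1,\ldots,m\}$, and $\ln^+u=\max(0,\ln u)$. Intervals of iteration indices contain only integers, and empty sums are zero. For a random vector $X$, let $\|X\|_E=(E\|X\|^2)^{1/2}$. The Lambert function $W$ is defined on $[0,\infty)$ by $W(u)e^{W(u)}=u$. It is increasing, and $W(u)=\ln u-\ln\ln u+o(1)$ as $u\to\infty$.

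A function is $L$-smooth if its gradient is $L$-Lipschitz, and $\prox_r(x)$ is the minimizer of $r(y)+\frac12\|y-x\|^2$. Let $f$ be $L$-smooth, let $r$ be convex, and let $P=f+r$ have minimum $P^\star$. The proximal PL condition \cite{Karimi} with constant $\sigma>0$ is
\begin{equation}\label{eq:PL}
\sigma(P(x)-P^\star)\le-L\hat P(x),\quad\forall x\in\operatorname{dom}P,
\end{equation}
where $\hat P(x)$ is the minimum over $y$ of
\[
\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2+r(y)-r(x).
\]
Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ may depend on $a,b,c,n$, the number of blocks $m$, and $L/\sigma$, but on nothing else.

\section{Problem Statement}

Fix $m\ge1$ and $0<\sigma\le L/2$. We study problems
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\ P(x)=f(x)+\sum_{j=1}^m r^{(j)}(x^{(j)}),
\end{equation}
where $x^{(1)},\ldots,x^{(m)}$ are the blocks of $x$, and we denote the sum by $r(x)$. Let $\mathcal P$ be the class of such problems, in any dimension, for which $f$ is $L$-smooth, each $r^{(j)}$ is closed, proper, and convex, $P^\star$ is finite, and \eqref{eq:PL} holds. The function $f$ need not be convex.

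\subsection{Async-BCD}
Each of $n$ processors repeatedly reads the decision vector from shared memory, computes the partial gradient of a random block, and updates that block. Starting from $x_0\in\operatorname{dom}P$, iteration $k$ changes only the block $j=j_k$:
\begin{equation}\label{eq:bcd}
x_{k+1}^{(j)}=\prox_{\gamma_kr^{(j)}}\big(x_k^{(j)}-\gamma_k\nabla_jf(x_{s_k})\big).
\end{equation}
Here $s_k=k-\tau_k$ is the time of the read, and $\tau_k\in[0,k]$ is the delay. The indices $j_k$ are independent and uniform on $[m]$, and the delay sequence is deterministic.

\subsection{Step-sizes and errors}
The step-sizes $\gamma_k\ge0$ are \emph{predetermined}. They may depend on $k$, on $L,\sigma,m,n$, on the delay bound, and on the number of iterations $K$. They may not depend on the actual delays, blocks, or iterates. We write
\[
\Delta_k=E[P(x_k)]-P^\star,
\]
and call $\Delta_K$ the last-iterate error and $\min_{k\le K}\Delta_k$ the best-iterate error.

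\section{Main Result}

We use two conditions on the delays. The first is the growth model of \cite{Wu}.

\begin{assumption}\label{asm:growth}
With given $a\in(0,1)$, $b\in[0,1]$, and $c\ge0$, every $k\in\N_0$ satisfies
\[
\tau_k\le\bar\tau_k:=\min(k,\lfloor ak^b+c\rfloor).
\]
\end{assumption}

The second bounds the number of simultaneous computations, called the concurrency in \cite{Kol}.

\begin{assumption}\label{asm:n}
Every $t\in\N_0$ lies in at most $n$ of the intervals $[s_k,k]$, $k\in\N_0$.
\end{assumption}

Assumption~\ref{asm:n} describes exactly what $n$ processors can do. The intervals of one processor are disjoint, so the assumption always holds. Conversely, intervals that overlap at most $n$ times can be assigned greedily to $n$ processors. This converse allows other processors to write between a processor's write and its next read. For $b>0$, the delay sequence used in \cite{Wu} violates Assumption~\ref{asm:n} for every $n$.

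\subsection{The last iterate}
For $b>0$ and $K\ge3$, define
\[
\Psi(K)=\begin{cases}
\dfrac{2K^{1-b}}{a(1-b)}\,(b\ln K-\ln\ln K), & b<1,\\[3mm]
\dfrac{\ln K}{\ln\frac1{1-a}}\,(\ln K-2\ln\ln K), & b=1.
\end{cases}
\]
Thus $\Psi(K)=\Theta(\phi(K)\ln K)$ as $K\to\infty$. We also let $H_k=\alpha(k+1)^b$, where $\alpha=a$ if $b<1$ and $\alpha=\ln\frac1{1-a}$ if $b=1$. For a positive sequence $\{g_k\}$, we write $G_k=\sum_{t<k}g_t$.

\begin{theorem}\label{thm:last}
Suppose that $P\in\mathcal P$ and that Assumption~\ref{asm:n} holds. Let $\rho=\sigma/(12mL)$, and run Async-BCD with $\gamma_k=g_k/(\rho L)$.
\begin{enumerate}[(i)]
\item If $\{g_k\}$ is positive, nonincreasing, and not summable, and
\begin{equation}\label{eq:rule}
g_k\,e^{G_k-G_{k-\tau_k}}\le\theta_-:=\frac{\rho^3}{(100n)^2},\quad\forall k\in\N_0,
\end{equation}
then $\Delta_K\le\frac4{\gamma_KL}\,e^{-2G_K}\Delta_0$ for all $K$.
\item If Assumption~\ref{asm:growth} holds with $b>0$, then there is $\theta>0$, depending only on $a,b,c,n,\rho$, such that $g_k=W(\theta H_k)/H_k$ gives
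\[
\Delta_K\le\exp\big(-\Psi(K)+O(\phi(K))\big)\Delta_0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:last}.
\end{proof}

The step-size principle of \cite{WuAdaptive,Wu} keeps the sum of the step-sizes over each delay interval below a constant. Condition \eqref{eq:rule} lets this sum grow like $\ln(1/\gamma_k)$, and the step-sizes in (ii) are of order $k^{-b}\ln k$. A related exponential discount of old gradients appears in the delay-adaptive rule of \cite{Mish}.

\subsection{The best iterate}
For the best iterate, no delay bound is needed.

\begin{theorem}\label{thm:best}
Suppose that $P\in\mathcal P$ and that Assumption~\ref{asm:n} holds. Run Async-BCD with a constant step-size $0<\gamma\le\sigma/(32n^2L^2)$. If $\varepsilon\in(0,1)$ and
\[
K\ge\Big\lceil\frac{20m}{\gamma\sigma}\Big\rceil\big(2\lceil\ln(1/\varepsilon)\rceil\big)^n,
\]
then $\min_{k\le K}\Delta_k\le\varepsilon\Delta_0$.
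\end{theorem}
\begin{proof}
See Appendix~\ref{app:best}.
\end{proof}

\subsection{Optimal convergence rates}
Define the optimal exponent
\[
R_K^{\rm last}=-\ln\ \inf_{\gamma_0,\ldots,\gamma_{K-1}\ge0}\ \sup\ \frac{\Delta_K}{\Delta_0}.
\]
The supremum is over $P\in\mathcal P$, non-optimal $x_0\in\operatorname{dom}P$, and delays that satisfy Assumptions~\ref{asm:growth} and~\ref{asm:n}. Define $R_K^{\rm best}$ in the same way, with $\min_{k\le K}\Delta_k$ in place of $\Delta_K$. The next theorem shows that reversing \eqref{eq:rule}, with another constant, gives a lower bound.

\begin{theorem}\label{thm:lastlb}
Let $n\ge2$ and $\theta_+=128e^{16}$.
\begin{enumerate}[(i)]
\item If a positive sequence $\{g_k\}$ satisfies
\begin{equation}\label{eq:reverse}
g_k\,e^{G_k-G_{k-\bar\tau_k}}\ge\theta_+,\quad\forall k\in\N_0,
\end{equation}
then $R_K^{\rm last}\le2G_K$ for all $K\ge1$.
\item If $b>0$, then $R_K^{\rm last}=\Psi(K)+O(\phi(K))$.
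\item If $b=0$ and $\tau=\lfloor a+c\rfloor\ge1$, then all limit points of $R_K^{\rm last}/K$ lie between $2W(\theta_-\tau)/\tau$ and $2W(\theta_+\tau)/\tau$. Both bounds equal $2(\ln\tau-\ln\ln\tau+O(1))/\tau$ as $\tau\to\infty$, with $n$ and $\rho$ fixed.
\end{enumerate}
\end{theorem}

In (ii), the number of processors, the number of blocks, and the condition number affect only the $O(\phi(K))$ term. For $b=1$, the function $\Psi/2$ has the same form as the leading terms in Mahler's partition problem \cite{deBruijn}. For the best iterate, in contrast, $n$ can determine the order of the exponent.

\begin{theorem}\label{thm:bestlb}
The following statements hold.
\begin{enumerate}[(i)]
\item Let $n,K\ge1$ and $\gamma_0,\ldots,\gamma_{K-1}\ge0$. There are a convex quadratic $P\in\mathcal P$, a non-optimal $x_0$, and delays satisfying Assumption~\ref{asm:n} such that, for every choice of blocks,
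\[
\min_{k\le K}P(x_k)-P^\star\ge\exp(-90n^2K^{1/n})\,\Delta_0 .
\]
These delays arise from $n$ processors that read again immediately after each write.
\item If $n\ge2$ and $b>0$, then $R_K^{\rm best}=\Theta(\phi(K)\ln K+K^{1/n})$.
\item If $0<b<1-1/n$, then $R_K^{\rm best}=\Psi(K)+O(\phi(K))$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:best} and Theorem~\ref{thm:bestlb}(i), the best-iterate complexity under Assumption~\ref{asm:n} alone is $\Theta(\ln^n(1/\varepsilon))$. Table~\ref{tab:rates} collects the orders.

\begin{table}[!htb]
\centering
\begin{tabular}{c|c|c|c}
\hline
delay growth & barrier in \cite{Wu} & last iterate & best iterate\\
\hline
$0<b\le1-1/n$ & $K^{1-b}$ & $K^{1-b}\ln K$ & $K^{1-b}\ln K$\\
$1-1/n<b<1$ & $K^{1-b}$ & $K^{1-b}\ln K$ & $K^{1/n}$\\
$b=1$ & $\ln K$ & $\ln^2K$ & $K^{1/n}$\\
unrestricted & -- & -- & $K^{1/n}$\\
\hline
\end{tabular}
\caption{Order of the optimal exponent on $n\ge2$ processors.}
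\label{tab:rates}
\end{table}

\subsubsection{The hard objective functions}
Fix $K\ge1$ and the step-sizes. For $\xi\in[1,2]$, take scalar blocks, $r\equiv0$, and
\[
f(x)=\frac{\xi L}{4m}\Big(\sum_{j=1}^mx^{(j)}\Big)^2 .
\]
The only nonzero eigenvalue of the Hessian is $\xi L/2\in[\sigma,L]$, so $P\in\mathcal P$. Let $y_k=\sum_jx_k^{(j)}$ and $y_0=1$. Whichever blocks are drawn, $P(x_k)-P^\star=y_k^2\Delta_0$ and
\begin{equation}\label{eq:scalar}
y_{k+1}=y_k-h_ky_{s_k},\qquad h_k=\xi\beta_k,\quad\beta_k=\frac{\gamma_kL}{2m}.
\end{equation}
The strongly convex function $\xi L\|x\|^2/4$ gives $E[x_k]=y_kx_0$. By Jensen's inequality, our lower bounds on $\Delta_k$ hold for it as well. We only construct the delays for $k<K$, since later delays can be set to zero.

Let $\mu_k=\ln^+(1/|1-h_k|)$. An update without delay satisfies $|y_{k+1}|\ge e^{-\mu_k}|y_k|$. We first discard the values of $\xi$ for which the step-sizes are unusually effective. Put $\nu_k=\min(1,4\beta_k)$ and $\bar\mu=\ln(32K)$.

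\begin{lemma}\label{lem:xi}
There is a set $\mathcal X\subseteq[1,2]$ of measure at least $1/2$ on which $\max_{k<K}\mu_k\le\bar\mu$ and $\sum_{k<K}\mu_k\le32K$. For each $k<K$, the mean of $\mu_k$ over $\mathcal X$ is at most $16\nu_k$.
\end{lemma}
\begin{proof}
If $\beta_k\le1/4$, then $h_k\le1/2$ and $\mu_k\le2h_k\le\nu_k\le1$. If $\beta_k>1/4$, then
\[
\int_1^2\mu_k\,d\xi\le\frac1{\beta_k}\int_0^2\ln\frac1{|1-h|}\,dh\le8,
\]
and $\mu_k>\bar\mu$ on a set of measure at most $2e^{-\bar\mu}/\beta_k\le1/(4K)$. In both cases $\int_1^2\mu_k\,d\xi\le8\nu_k$. By the union bound and Markov's inequality, each of the two requirements fails on a set of measure at most $1/4$. The bound on the mean follows because $\mu_k\ge0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lastlb}}
A slow processor will undo the progress of a fast one by applying an old gradient. This device was used for a fixed step-size in \cite{Alistarh}. To handle all step-size sequences, we choose the times of these updates by a shortest path.

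Let $\nu_k>0$ and $s=k-\bar\tau_k$. Set $s_k=k$ if $|y_k|\ge h_k|y_s|/2$, and $s_k=s$ otherwise. In both cases, \eqref{eq:scalar} and $h_k\ge\nu_k/4$ give
\begin{equation}\label{eq:jump}
|y_{k+1}|\ge e^{-\mu_k}h_k|y_s|/2\ge e^{-\mu_k}\nu_k|y_s|/8,
\end{equation}
regardless of the delays in $[s,k)$.

Form a directed graph on $\{0,\ldots,K\}$. For each $k<K$, it has a short edge $k\to k+1$ of cost $16\nu_k$. If $\nu_k>0$, it also has a long edge $k-\bar\tau_k\to k+1$ of cost $16+\ln(8/\nu_k)$. The graph does not depend on $\xi$. Let $\Lambda_k$ be the least cost of a path from $0$ to $k$.

We claim that $\Lambda_k\le G_k$, which is true for $k=0$. Assume it up to $k$. If $16\nu_k\le g_k$, the short edge gives $\Lambda_{k+1}\le G_{k+1}$. Otherwise, the long edge and \eqref{eq:reverse} give
\[
\Lambda_{k+1}\le G_{k-\bar\tau_k}+\ln(\theta_+/g_k)\le G_k\le G_{k+1}.
\]

Fix a cheapest path from $0$ to $K$. At the last iteration of each of its long edges, use the rule that led to \eqref{eq:jump}. At all other iterations, use zero delay. Assumption~\ref{asm:growth} holds, and so does Assumption~\ref{asm:n} with $n=2$, because the intervals $[k-\bar\tau_k,k]$ of the long edges are disjoint.

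Along an edge ending at $k+1$, the quantity $\ln|y|$ drops by at most $\mu_k$ if the edge is short, and by at most $\mu_k+\ln(8/\nu_k)$ if it is long. By Lemma~\ref{lem:xi}, the sum of these nonnegative bounds has mean at most $\Lambda_K$ over $\mathcal X$. For some $\xi\in\mathcal X$, the sum is therefore at most $G_K$. For this $\xi$,
\begin{equation}\label{eq:vertices}
|y_t|\ge e^{-G_K}\quad\text{at every vertex $t$ of the path}.
\end{equation}
Taking $t=K$ proves (i).

For (ii), Lemma~\ref{lem:calc} in Appendix~\ref{app:calc} provides a sequence that satisfies \eqref{eq:reverse} and $2G_K=\Psi(K)+O(\phi(K))$. Theorem~\ref{thm:last}(ii) gives the opposite inequality.

For (iii), apply Theorem~\ref{thm:last}(i) with $g_k=W(\theta_-\tau)/\tau$. Then apply part (i) above with $g_k=\theta_+$ for $k<\tau$ and $g_k=W(\theta_+\tau)/\tau\le\theta_+$ for $k\ge\tau$. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:bestlb}}
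We must now keep all iterates large. While one processor holds an old gradient, the others will use the same strategy on a shorter time scale.

Consider $p$ processors that read again immediately after each write. Before iteration $k$, one of them holds the current value $y_k$. We regard the values held by the others as the contents of $p-1$ \emph{slots}. There are two kinds of moves.
\begin{itemize}
\item In a \emph{plain move}, the holder of $y_k$ writes. Then $y_{k+1}=(1-h_k)y_k$, and the slots do not change.
\item In an \emph{exchange} with a slot that contains $w$, the holder of $w$ writes, so $y_{k+1}=y_k-h_kw$. The holder of $y_k$ takes over the slot, which now contains $y_k$.
\end{itemize}

Fix $\xi\in\mathcal X$. Call $k$ \emph{active} if $\mu_k>0$. For active $k$,
\[
2>h_k\ge1-e^{-\mu_k}\ge\tfrac12\min(1,\mu_k),
\]
so $\pi_k:=3+\ln^+(1/\mu_k)$ satisfies $e^{-\pi_k}\le h_k/8$. For an interval $I\subseteq[0,K)$ and $p\in[n]$, define
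\[
\omega_p(I)=\sum_{k\in I,\ k\text{ active}}\mu_k\pi_k^{p-1}.
\]
Since $3+u\le3ne^{u/n}$ for $u\ge0$, each term obeys
\begin{equation}\label{eq:term}
\mu_k\pi_k^{p-1}\le(3n)^{p-1}\max(1,\mu_k).
\end{equation}

\begin{lemma}\label{lem:nested}
Let $p\in[n]$, $M\ge\max(3n,2\bar\mu)$, $I=[t,t')\subseteq[0,K)$, and $y_t\ne0$. For any initial contents of the $p-1$ slots, there are moves on $I$ such that, for all $k\in[t,t']$,
\begin{align}
\ln|y_t/y_k|&\le\omega_p(I)M^{1-p}+5(p-1)M,\label{eq:dip}\\
\ln|y_t/y_{t'}|&\le\omega_p(I)M^{1-p}+3\bar\mu.\label{eq:end}
\end{align}
\end{lemma}
\begin{proof}
We use induction on $p$. Plain moves suffice for $p=1$. Let $p\ge2$. If $\mu_k<1/K$ throughout $I$, plain moves lower $\ln|y|$ by at most $1$, and we are done. Otherwise, let $k^*$ be the last index in $I$ with $\mu_{k^*}\ge1/K$. Then $\pi_{k^*}\le\bar\mu$.

\emph{Choice of times.} Cut $[t,k^*)$ from the left into minimal segments with $\omega_{p-1}\ge M^{p-1}$, followed by a remainder with $\omega_{p-1}<M^{p-1}$. By \eqref{eq:term}, one index contributes at most $M^{p-1}$, so each segment has $\omega_{p-1}\le2M^{p-1}$. In each segment $J$, choose an active index $k$ with the smallest $\pi_k$. It satisfies $\pi_kM^{p-1}\le\omega_p(J)$. List the chosen indices and $k^*$ as $k_1<\cdots<k_N=k^*$, and put $k_0=t$. Each $[k_{i-1},k_i)$ meets at most two pieces of the partition. Hence
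\begin{gather}
\sum_{i=1}^N\pi_{k_i}\le\omega_p(I)M^{1-p}+\bar\mu,\label{eq:prices}\\
\omega_{p-1}([k_{i-1},k_i))\le4M^{p-1}.\label{eq:gaps}
\end{gather}

\emph{The stages.} Reserve one slot, and let $u_0=t$. Stage $i$ starts at time $u_{i-1}\le k_i$ and ends at a time $u_i\in\{k_i,k_i+1\}$. Write $Y=|y_{u_{i-1}}|$. Make plain moves until the first active index $k\ge u_{i-1}$ is reached. These moves do not decrease $|y|$. If $k=k_i$, end the stage with $u_i=k_i$.

Otherwise $k<k_i$, and we continue in three steps.
\begin{enumerate}[(a)]
\item If the content of the reserved slot is smaller than $|y_k|/4$ in absolute value, exchange with it at iteration $k$. If not, go directly to (b). Since $h_k<2$, we are in either case at a time $k'\le k_i$ with $|y_{k'}|\ge Y/2$, and the reserved slot contains some $w$ with $|w|\ge Y/4$.
\item Apply the induction hypothesis on $[k',k_i)$ with the other $p-2$ slots. By \eqref{eq:gaps}, all $l\in[k',k_i]$ satisfy
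\begin{equation}\label{eq:inner}
\ln(Y/|y_l|)\le\ln2+4M+5(p-2)M.
\end{equation}
\item If $|y_{k_i}|\ge h_{k_i}|w|/2$, set $u_i=k_i$. If not, exchange with the reserved slot at iteration $k_i$, and set $u_i=k_i+1$. Either way, $|y_{u_i}|\ge h_{k_i}|w|/2\ge h_{k_i}Y/8$.
\end{enumerate}
Every stage thus ends with $|y_{u_i}|\ge e^{-\pi_{k_i}}|y_{u_{i-1}}|$.

From time $u_N$ on, make plain moves. They lower $\ln|y|$ by at most $\bar\mu+1$. With \eqref{eq:prices}, this proves \eqref{eq:end}, and also \eqref{eq:dip} for $k\ge u_N$. For $k<u_N$, \eqref{eq:dip} follows from \eqref{eq:prices}, \eqref{eq:inner}, and $\bar\mu+\ln2\le M$.
\end{proof}

For (i), let all processors read $x_0$, and take $M=9nK^{1/n}$. This is allowed because $\ln K\le nK^{1/n}$. By \eqref{eq:term} and Lemma~\ref{lem:xi},
\begin{equation}\label{eq:total}
\omega_n([0,K))M^{1-n}\le33K(3n/M)^{n-1}\le33K^{1/n}.
\end{equation}
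So \eqref{eq:dip} gives $\ln(1/|y_k|)\le45n^2K^{1/n}$ for all $k\le K$, which proves (i).

For (ii), we use epochs as in \cite{Wu}. Let $T_0=0$, and let $T_{i+1}$ be the smallest $k>T_i$ with $k-T_i>ak^b+c$. If $b<1$, then $T_{i+1}^{1-b}-T_i^{1-b}\ge a(1-b)$ by concavity. If $b=1$, then $T_{i+1}\ge T_i/(1-a)$. Hence $O(\phi(K))$ epochs $[T_i,T_{i+1})$ meet $[0,K)$.

Apply Lemma~\ref{lem:nested} to each epoch, truncated at $K$, with $p=n$, the same $M$, and all slots initially containing $y_{T_i}$. Reads that are still unused at the end of an epoch play no role in the delay sequence and are omitted. Each interval $[s_k,k]$ lies in one epoch, so both assumptions hold. Use \eqref{eq:end} for the completed epochs and \eqref{eq:dip} for the current one. Since $\omega_n$ is additive, \eqref{eq:total} gives
\[
\ln(1/|y_k|)\le45n^2K^{1/n}+O(\phi(K)\ln K),\quad k\le K.
\]
This bounds $R_K^{\rm best}$ from above. Theorems~\ref{thm:last} and~\ref{thm:best} give $R_K^{\rm best}=\Omega(\phi(K)\ln K)$ and $R_K^{\rm best}=\Omega(K^{1/n})$, so (ii) follows.

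For (iii), take the sequence of Lemma~\ref{lem:calc}(ii), with the path and the value $\xi\in\mathcal X$ that gave \eqref{eq:vertices}. For each long edge $s\to k+1$, replace the zero delays on $[s,k)$ by the moves of Lemma~\ref{lem:nested}. Here we take $p=n-1$, all slots initially containing $y_s$, and $M=K^{1-b}$, which is allowed for large $K$. Assumption~\ref{asm:n} holds, and Assumption~\ref{asm:growth} holds because $k-\bar\tau_k$ is nondecreasing in $k$. Inequality \eqref{eq:jump} is unaffected, and so is \eqref{eq:vertices}. By \eqref{eq:term} and \eqref{eq:dip}, $\ln|y|$ falls below $\ln|y_s|$ on $[s,k]$ by at most
\[
O\big(K^{b-(1-b)(n-2)}\ln K+K^{1-b}\big).
\]
This is $O(K^{1-b})$ because $b<1-1/n$. Therefore $R_K^{\rm best}\le\Psi(K)+O(\phi(K))$, and $R_K^{\rm best}\ge R_K^{\rm last}$ completes the proof. \hfill$\square$

\section{Numerical Example}

We illustrate Theorem~\ref{thm:bestlb} with an instance whose iteration counts can be computed exactly. Let $m=1$, $r\equiv0$, $f(x)=x^2/2$, and $\gamma_k=1/2$. Define an execution $\mathcal S(p,R)$, which is empty if $p=0$ or $R=0$, as follows.
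\begin{enumerate}
\item Record the current value $w$, and run $\mathcal S(p-1,R)$. Let $x$ be the value reached.
\item Make one update with the gradient at $x$ or at $w$, whichever gives the result of larger absolute value.
\item Run $\mathcal S(p,R-1)$.
\end{enumerate}
The resulting delays satisfy Assumption~\ref{asm:n} with $n=p$. Since $\max(|x|/2,|x-w/2|)\ge|w|/6$, induction shows that all iterates satisfy $|x_k|\ge6^{-R}|x_0|$. By Pascal's rule, the execution has $\binom{p+R}{p}-1$ iterations. The same recursion underlies binomial checkpointing in automatic differentiation \cite{Griewank}.

Take $x_0=1$ and $R=10$. One processor reaches $|x_k|<6^{-10}$ after $26$ iterations. With two, four, and eight processors, this accuracy has still not been reached after $65$, $1000$, and $43757$ iterations, respectively.

\section{Conclusion}

We have determined the optimal rates of predetermined step-sizes for Async-BCD on $n$ processors under the proximal PL condition. For $n\ge2$ and $b>0$, the last-iterate exponent exceeds $\phi(k)$ by a logarithmic factor, with an explicit leading constant. The best-iterate exponent has the same order up to $b=1-1/n$ and the order $k^{1/n}$ beyond it.

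We have not optimized the dependence of the remaining constants on $n$, $m$, and $L/\sigma$. The lower bounds under Assumption~\ref{asm:growth} let a processor pause between a write and its next read, whereas Theorem~\ref{thm:bestlb}(i) does not need this. Random step-sizes and step-sizes that depend on the gradients are not covered by our lower bounds.

\appendix

\subsection{One-step inequalities}
Throughout the appendix, let
\[
\eta_k=\gamma_kL,\quad\ell_k=\|x_{k+1}-x_k\|_E,\quad\delta_k=\|x_k-x_{s_k}\|_E.
\]
Following \cite{DD}, we also measure progress by a Moreau envelope. Define $V\ge0$ by
\[
V(x)^2=\min_z\ \frac{P(z)-P^\star}{L}+\|x-z\|^2,
\]
and let $v_k=\|V(x_k)\|_E$. The minimized function is closed and strongly convex, so it has a unique minimizer $z(x)$. As a minimum of $1$-Lipschitz functions, $V$ is $1$-Lipschitz. Moreover, $\|x-z(x)\|\le V(x)$ and $v_0^2\le\Delta_0/L$. The optimality condition for $z=z(x)$ is
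\begin{equation}\label{eq:zeta}
\zeta:=2L(x-z)-\nabla f(z)\in\partial r(z),
\end{equation}
so $z=\prox_{\gamma r}(z+\gamma\zeta)$ for all $\gamma>0$.

\begin{lemma}\label{lem:step}
If $P\in\mathcal P$ and $0<\eta_k\le1/2$, then
\begin{align}
\Delta_{k+1}+\frac{\ell_k^2}{4\gamma_k}&\le\Big(1-\frac{\gamma_k\sigma}m\Big)\Delta_k+\frac{\gamma_kL^2}{2m}\delta_k^2,\label{eq:descent}\\
\Delta_{k+1}&\le\Big(1-\frac1m\Big)\Delta_k+\frac{(v_k+\eta_k\delta_k)^2}{m\gamma_k},\label{eq:convert}\\
v_{k+1}&\le e^{-2\rho\eta_k}v_k+\eta_k\delta_k.\label{eq:contract}
\end{align}
\end{lemma}
\begin{proof}
Write $x=x_k$, $\gamma=\gamma_k$, $\eta=\eta_k$, $z=z(x)$, and $u=\nabla f(x_{s_k})-\nabla f(x)$. Let $E_k$ be the expectation over $j_k$, and define the block-separable function
\[
Q(y)=f(x)+\langle\nabla f(x),y-x\rangle+r(y)+\tfrac1{2\gamma}\|y-x\|^2 .
\]
Update \eqref{eq:bcd} copies one block of the minimizer $x^+$ of $Q+\langle u,\cdot\rangle$. Smoothness, $L\le1/(2\gamma)$, and separability give
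\begin{multline*}
E_k\big[P(x_{k+1})+\tfrac1{4\gamma}\|x_{k+1}-x\|^2\big]\\
\le E_kQ(x_{k+1})=(1-\tfrac1m)P(x)+\tfrac1mQ(x^+).
\end{multline*}
By strong convexity, every $y$ satisfies
\begin{align*}
Q(x^+)&\le Q(y)+\langle u,y-x^+\rangle-\tfrac1{2\gamma}\|y-x^+\|^2\\
&\le Q(y)+\tfrac\gamma2\|u\|^2 .
\end{align*}
Also $\|u\|_E\le L\delta_k$. Let $\bar y$ attain the minimum in $\hat P(x)$, and take $y=x+\eta(\bar y-x)$. Convexity of $r$ and \eqref{eq:PL} give
\[
Q(y)\le P(x)+\eta\hat P(x)\le P(x)-\gamma\sigma(P(x)-P^\star),
\]
which proves \eqref{eq:descent}. Taking $y=z$ proves \eqref{eq:convert}, because
\[
Q(z)\le P(z)+(\tfrac L2+\tfrac1{2\gamma})\|z-x\|^2\le P^\star+V(x)^2/\gamma.
\]

For \eqref{eq:contract}, nonexpansiveness of the proximal operator and \eqref{eq:zeta} give
\begin{align*}
&\|\prox_{\gamma r}(x-\gamma\nabla f(x))-z\|\\
&\quad\le\|(1-2\eta)(x-z)-\gamma(\nabla f(x)-\nabla f(z))\|\\
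&\quad\le(1-\eta)\|x-z\|.
\end{align*}
Let $x'$ be the result of updating block $j_k$ without delay. Then $E_k\|x'-z\|^2\le(1-\eta/m)\|x-z\|^2$, and hence
\[
E_kV(x')^2\le V(x)^2-(\eta/m)\|x-z\|^2 .
\]
By \eqref{eq:zeta} and convexity of $r$, we have $\hat P(z)\ge-2L\|x-z\|^2$. So \eqref{eq:PL} at $z$ gives $V(x)^2\le(3L/\sigma)\|x-z\|^2$. Therefore $E_kV(x')^2\le(1-4\rho\eta)V(x)^2$. Finally, $\|x_{k+1}-x'\|\le\gamma\|u\|$ and $V$ is $1$-Lipschitz, so Minkowski's inequality yields \eqref{eq:contract}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:last}}\label{app:last}
Let $\theta_0=(\rho/(100n))^2$. We have $g_k=\rho\eta_k$ and $\rho\le1/(24m)$, and \eqref{eq:rule} reads
\begin{equation}\label{eq:rule2}
\eta_ke^{-G_{s_k}}\le\theta_0e^{-G_k}.
\end{equation}
In particular, $\eta_k\le\theta_0\le1/20$. We can thus cut $\N_0$ into windows $I_i=[t_i,t_{i+1})$, $t_0=0$, with $\sum_{k\in I_i}\eta_k\in[1/20,1/10]$. Then $\Gamma_i:=G_{t_{i+1}}-G_{t_i}\in[\rho/20,\rho/10]$.

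\textbf{Step 1: one window.} Let $t=t_i$ and $z=z(x_t)$, and let $\zeta$ be given by \eqref{eq:zeta} at $x=x_t$. Define
\begin{gather*}
Z_k=(x_k-z,\ x_{t+1}-x_t,\ \ldots,\ x_k-x_{k-1}),\\
N_i=\max_{t\le k\le t_{i+1}}\|Z_k\|_E,\quad
\Xi_i=\!\!\sum_{k\in I_i,\ s_k<t}\!\!\eta_k\|x_t-x_{s_k}\|_E .
\end{gather*}
For $k\in I_i$, let $\tilde x$ be $x_k$ with block $j=j_k$ replaced by $\prox_{\gamma_kr^{(j)}}(x_k^{(j)}+\gamma_k\zeta^{(j)})$. This block map is firmly nonexpansive and fixes $z^{(j)}$, so
\[
\|\tilde x-z\|^2+\|\tilde x-x_k\|^2\le\|x_k-z\|^2 .
\]
It follows that $\|Z_{k+1}\|\le\|Z_k\|+\sqrt2\|x_{k+1}-\tilde x\|$, where
\begin{align*}
\|x_{k+1}-\tilde x\|&\le\gamma_k\|\nabla f(x_{s_k})+\zeta\|\\
&\le\eta_k(\|x_{s_k}-z\|+2\|x_t-z\|).
\end{align*}
In the norm $\|\cdot\|_E$, the last bracket is at most $3N_i$ if $s_k\ge t$, and at most $3N_i+\|x_t-x_{s_k}\|_E$ otherwise. Summation gives $N_i\le v_t+\sqrt2(3N_i/10+\Xi_i)$, and thus
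\begin{equation}\label{eq:N}
N_i\le2v_{t_i}+3\Xi_i .
\end{equation}
The triangle inequality, monotonicity of $\eta_k$, Assumption~\ref{asm:n}, and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:errors}
\begin{split}
\sum_{k\in I_i}\eta_k\delta_k&\le\Xi_i+\sum_{k\in I_i}\eta_k\sum_{l=\max(s_k,t)}^{k-1}\ell_l\\
&\le\Xi_i+n\sum_{l\in I_i}\eta_l\ell_l
\le\Xi_i+n\sqrt{\theta_0/10}\,N_i .
\end{split}
\end{equation}

\textbf{Step 2: induction over windows.} Let $U_i=v_0e^{-G_{t_i}}$. Assume that $v_{t_i}\le U_i$ and that $N_l\le3U_l$ for $l<i$, which holds for $i=0$. Two iterates with indices in $[t_l,t_{l+1}]$ differ by at most $2N_l$ in $\|\cdot\|_E$. So for $s\in I_{i'}$ with $i'<i$,
\[
\|x_{t_i}-x_s\|_E\le6\sum_{l\ge i'}U_l
\le\frac{6e^{\rho/10}v_0e^{-G_s}}{1-e^{-\rho/20}}
\le\frac{125}{\rho}v_0e^{-G_s}.
\]
By Assumption~\ref{asm:n}, $\Xi_i$ has at most $n$ terms. Hence \eqref{eq:rule2} gives $\Xi_i\le125n\theta_0U_i/\rho\le\rho U_i/80$. Now \eqref{eq:N} gives $N_i\le3U_i$, and \eqref{eq:errors} gives
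\begin{equation}\label{eq:small}
\sum_{k\in I_i}\eta_k\delta_k\le\Big(\frac\rho{80}+\frac\rho{100}\Big)U_i\le\frac{\rho}{40}U_i .
\end{equation}
Since $e^{-\Gamma_i}-e^{-2\Gamma_i}\ge\Gamma_ie^{-2\Gamma_i}\ge\rho/40$, inequality \eqref{eq:contract} yields
\[
v_{t_{i+1}}\le(e^{-2\Gamma_i}+\rho/40)U_i\le U_{i+1}.
\]
This closes the induction.

\textbf{Step 3: function values.} For $k\in I_i$, \eqref{eq:contract} and \eqref{eq:small} give $v_k+\eta_k\delta_k\le(1+\rho/40)U_i$. Therefore
\[
(v_k+\eta_k\delta_k)^2\le2e^{-2G_{k+1}}\Delta_0/L .
\]
Let $B_k=\eta_ke^{2G_k}\Delta_k$. From \eqref{eq:convert}, $\eta_{k+1}\le\eta_k$, and $e^{2g_k}\le1+1/(2m)$, we obtain
\[
B_{k+1}\le\Big(1-\frac1{2m}\Big)B_k+\frac{2\Delta_0}m .
\]
So $B_k\le4\Delta_0$ for all $k$, which is (i).

Part (ii) follows from (i) and Lemma~\ref{lem:calc}(i), because $\ln(4/\eta_K)=O(\ln K)=O(\phi(K))$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:best}}\label{app:best}
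Let $q=\gamma\sigma/m$, $D_0=\lceil20/q\rceil$, $R=\lceil\ln(1/\varepsilon)\rceil$, and $M=2R$.

\textbf{Step 1: an interval with short delays.} We claim that there are an integer $D\ge D_0$ and an interval $[t,t')\subseteq[0,D_0M^n)$ of length $MD$ such that
\begin{equation}\label{eq:calm}
k-\max(s_k,t)<D,\quad\forall k\in[t,t').
\end{equation}
Start with $J_n=[0,D_0M^n)$. Suppose that $J_p$ has length $D_0M^p$ and violates \eqref{eq:calm} with $D=D_0M^{p-1}$ at an index $k_p$. Then $J_{p-1}=[k_p-D,k_p)$ is contained in $J_p\cap[s_{k_p},k_p)$. If this happens for all $p=n,\ldots,1$, pick $k_0\in J_0$. Then $k_0<k_1<\cdots<k_n$, and all $n+1$ intervals $[s_{k_p},k_p]$ contain $k_0$. This contradicts Assumption~\ref{asm:n} and proves the claim.

\textbf{Step 2: a sequence inequality.} We take square roots, as in finite-length arguments for descent methods \cite{ABS}. Let $A_k=\sqrt{\Delta_k}$ and $w_k=\sqrt{\sigma/(8m)}\,\ell_k$. The Cauchy--Schwarz inequality and \eqref{eq:descent} give
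\begin{align*}
A_{k+1}+w_k&\le\sqrt{1+q/2}\,\sqrt{\Delta_{k+1}+\ell_k^2/(4\gamma)}\\
&\le(1-q/4)A_k+L\sqrt{\gamma/m}\,\delta_k .
\end{align*}
Since $\delta_k\le\sum_{l=s_k}^{k-1}\ell_l$ and $L\sqrt{8\gamma/\sigma}\le1/(2n)$,
\begin{equation}\label{eq:seq}
A_{k+1}+w_k\le\Big(1-\frac q4\Big)A_k+\frac1{2n}\sum_{l=s_k}^{k-1}w_l .
\end{equation}
Inequalities of this form are studied in \cite{FJ,WuAdaptive}.

\textbf{Step 3: decay on the interval.} For $0\le u\le t'$, let
\[
F_u=A_u+\frac1{2n}\sum_{k=u}^{t'-1}\ \sum_{l=s_k}^{u-1}w_l .
\]
Then $F_0=A_0$. By \eqref{eq:seq} and Assumption~\ref{asm:n},
\begin{equation}\label{eq:F}
F_{u+1}\le F_u-\tfrac q4A_u-\tfrac12w_u,\quad u<t'.
\end{equation}
Let $t+D\le u<t'$. By \eqref{eq:calm}, every $k\in[u,t')$ has $s_k>u-D$, and at most $n$ of them have $s_k<u$. Hence
\begin{equation}\label{eq:F2}
F_u\le A_u+\frac12\sum_{l=u-D}^{u-1}w_l\le A_u+F_{u-D}-F_u .
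\end{equation}
Now let $t\le u_0\le t'-2D$. By \eqref{eq:F}, some $u\in[u_0+D,u_0+2D)$ has $A_u\le4F_{u_0}/(qD)\le F_{u_0}/5$. Since $F$ is nonincreasing, \eqref{eq:F2} gives $F_{u_0+2D}\le\frac35F_{u_0}$. Applying this $R$ times, we conclude that
\[
\Delta_{t'}\le(9/25)^R\Delta_0\le\varepsilon\Delta_0,
\]
where $t'\le D_0M^n\le K$. \hfill$\square$

\subsection{Sequences for polynomial delay bounds}\label{app:calc}

\begin{lemma}\label{lem:calc}
Let $b\in(0,1]$.
\begin{enumerate}[(i)]
\item For small enough $\theta>0$, the sequence $g_k=W(\theta H_k)/H_k$ is nonincreasing, is not summable, and satisfies \eqref{eq:rule} whenever Assumption~\ref{asm:growth} holds.
\item For large enough $B>0$, the sequence $g_k=(W(H_k)+B)/H_k$ satisfies \eqref{eq:reverse}.
\end{enumerate}
In both cases, $2G_K=\Psi(K)+O(\phi(K))$.
\end{lemma}
\begin{proof}
Let $S_k=\sum_{l=k-\bar\tau_k}^{k-1}1/H_l$. We have $\bar\tau_k=ak^b+O(1)$. If $b<1$, each $H_l$ in this sum equals $ak^b(1+O(k^{b-1}))$, so $S_k=1+O(k^{-b}+k^{b-1})$. If $b=1$, the harmonic sum gives $S_k=1+O(1/k)$. In both cases, $C_0=\sup_k|S_k-1|W(H_k)$ is finite, and $H_k/H_{k-\bar\tau_k}$ is bounded.

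In (i), $g_k=\theta e^{-W(\theta H_k)}$ is nonincreasing. It is not summable because $g_k\ge W(\theta H_0)/H_k$. For $\theta\le1$,
\[
G_k-G_{k-\bar\tau_k}\le S_kW(\theta H_k)\le W(\theta H_k)+C_0 .
\]
So \eqref{eq:rule} holds for $\theta\le\theta_-e^{-C_0}$.

For (ii), the identity $W(u)+\ln W(u)=\ln u$ gives $W(H_k)-W(H_l)\le\ln(H_k/H_l)$ for $l\le k$. Hence there is a constant $C_1$, independent of $B$, such that $G_k-G_{k-\bar\tau_k}\ge W(H_k)+BS_k-C_1$. Therefore
\[
g_k\,e^{G_k-G_{k-\bar\tau_k}}\ge\Big(1+\frac B{W(H_k)}\Big)e^{BS_k-C_1}.
\]
Since $S_k\ge1/2$ for all but finitely many $k$, the right-hand side tends to infinity with $B$, uniformly in $k$.

Both sequences satisfy
\[
g_k=\frac{b\ln k-\ln\ln k+O(1)}{\alpha k^b}.
\]
Comparing the sum with an integral and integrating by parts gives $G_K=\frac{K^{1-b}}{a(1-b)}(b\ln K-\ln\ln K+O(1))$ for $b<1$, and $G_K=\frac{\ln K}{\alpha}(\frac12\ln K-\ln\ln K+O(1))$ for $b=1$.
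\end{proof}

\begin{thebibliography}{99}

\bibitem{BT}
D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice-Hall, 1989.

\bibitem{Liu}
J.~Liu, S.~Wright, C.~R\'e, V.~Bittorf, and S.~Sridhar, ``An asynchronous parallel stochastic coordinate descent algorithm,'' in \emph{International Conference on Machine Learning}, 2014, pp. 469--477.

\bibitem{HY}
R.~Hannah and W.~Yin, ``On unbounded delays in asynchronous parallel fixed-point algorithms,'' arXiv:1609.04746, 2016.

\bibitem{Sun}
T.~Sun, R.~Hannah, and W.~Yin, ``Asynchronous coordinate descent under more realistic assumptions,'' arXiv:1705.08494, 2017.

\bibitem{DEGAS}
X.~Wu, C.~Liu, S.~Magn\'usson, and M.~Johansson, ``Delay-agnostic asynchronous coordinate update algorithm,'' arXiv:2305.08535, 2023.

\bibitem{Wu}
X.~Wu, S.~Magn\'usson, H.~R. Feyzmahdavian, and M.~Johansson, ``Optimal convergence rates of totally asynchronous optimization,'' arXiv:2203.04611, 2022.

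\bibitem{Mish}
K.~Mishchenko, F.~Bach, M.~Even, and B.~Woodworth, ``Asynchronous SGD beats minibatch SGD under arbitrary delays,'' arXiv:2206.07638, 2022.

\bibitem{Kol}
A.~Koloskova, S.~U. Stich, and M.~Jaggi, ``Sharper convergence guarantees for asynchronous SGD for distributed and federated learning,'' arXiv:2206.08307, 2022.

\bibitem{FJ}
H.~R. Feyzmahdavian and M.~Johansson, ``Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees,'' \emph{Journal of Machine Learning Research}, vol.~24, 2023; arXiv:2109.04522.

\bibitem{Zhu}
P.~Zhu and X.~Wu, ``Delay-independent constant stepsizes suffice for pure asynchronous SGD,'' arXiv:2612.47628.

\bibitem{Alistarh}
D.~Alistarh, C.~De~Sa, and N.~Konstantinov, ``The convergence of stochastic gradient descent in asynchronous shared memory,'' arXiv:1803.08841, 2018.

\bibitem{Attia}
A.~Attia, O.~Gaash, and T.~Koren, ``Faster stochastic optimization with arbitrary delays via asynchronous mini-batching,'' arXiv:2408.07503, 2024.

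\bibitem{Karimi}
H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz condition,'' in \emph{ECML PKDD}, 2016, pp. 795--811.

\bibitem{WuAdaptive}
X.~Wu, S.~Magn\'usson, H.~R. Feyzmahdavian, and M.~Johansson, ``Delay-adaptive step-sizes for asynchronous learning,'' arXiv:2202.08550, 2022.

\bibitem{deBruijn}
N.~G. de~Bruijn, ``On Mahler's partition problem,'' \emph{Indagationes Mathematicae}, vol.~10, pp. 210--220, 1948.

\bibitem{Griewank}
A.~Griewank, ``Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation,'' \emph{Optimization Methods and Software}, vol.~1, no.~1, pp. 35--54, 1992.

\bibitem{DD}
D.~Davis and D.~Drusvyatskiy, ``Stochastic model-based minimization of weakly convex functions,'' \emph{SIAM Journal on Optimization}, vol.~29, no.~1, pp. 207--239, 2019.

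\bibitem{ABS}
H.~Attouch, J.~Bolte, and B.~F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods,'' \emph{Mathematical Programming}, vol.~137, pp. 91--129, 2013.

\end{thebibliography}

\end{document}
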